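# Cooperative Multi-Agent Reinforcement Learning with Partial Observations: Faster Rates and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative Multi-Agent Reinforcement Learning (MARL) in which each agent perturbs only its own policy and sees only its own noisy return. Zhang and Zavlanos proved that $O(d^3\epsilon_J^{-3}\epsilon^{-2})$ episodes suffice to bring the squared gradient norm of an $\epsilon_J$-accurate smoothing of a Lipschitz objective below $\epsilon$, where $d$ is the number of policy parameters. Later work reduced $d^3$ to $d^{2.5}$ for a centralized learner. We prove two better bounds for distributed learners. Residual feedback with a suitable stepsize needs $O(d^2\epsilon_J^{-3}\epsilon^{-2})$ episodes, and a curvature-corrected variant needs $O(d^{2.5}\epsilon_J^{-3}\epsilon^{-1.5})$. We also prove that every algorithm, distributed or not, needs $\Omega(d^2\epsilon_J^{-3}\epsilon^{-1.5})$ episodes. Thus each method attains two of the three optimal exponents. The lower bound extends to Goldstein stationarity, where it matches a recent upper bound up to a constant.

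**Index Terms.** Multi-agent reinforcement learning, zeroth-order optimization, sample complexity, lower bounds.

## I. Introduction

In cooperative MARL, a team of agents seeks policies that maximize the average of their accumulated rewards. An agent that sees only part of the state and action generally cannot evaluate a global critic. It can still perturb its own policy, record its return, and average that number with its neighbors. Zhang and Zavlanos [1] built a policy optimization method from these operations and the residual-feedback estimator of [2]. For a Lipschitz objective $J$ with Gaussian smoothing $J_\delta$, they proved

$$\frac1K\sum_{k<K}\mathbb E\|\nabla J_\delta(\theta_k)\|^2\le O(d^{1.5}\epsilon_J^{-1.5}K^{-0.5})+\frac\epsilon2,\qquad |J_\delta-J|\le\epsilon_J,$$

using logarithmically many consensus steps per episode.

The main cost in this model comes from evaluation noise. The randomness of an episode cannot be replayed, so it does not cancel when two returns are subtracted. We ask how many episodes are really needed.

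**Related work:** Tang, Ren and Li [4] treat a similar information structure for smooth objectives. For nonsmooth objectives, the analysis of random search goes back to Nesterov and Spokoiny [3]. The faster rates in [5]–[7] require evaluating one random sample at several points, so they do not apply here.

The closest result with fresh noise is due to Liu, Wan, Ye and Lui [9] and is centralized. They analyze the stochastic gradient method of [8] on a ball smoothing of $J$ and obtain, in our notation, $O(d^{2.5}\epsilon_J^{-3}\epsilon^{-2})$ evaluations [9, Appendix E]. They also obtain $O(d^2\epsilon_J^{-3}\epsilon^{-1.5})$ for Goldstein stationarity. That criterion asks only for a small convex combination of nearby gradients and does not imply the criterion of [1]. They leave lower bounds open.

Lower bounds that are joint in dimension and accuracy appear in [10] and [11]. They concern oracles that allow sample reuse, and they are linear in $d$. A quadratic dependence on $d$ under fresh noise was shown for convex problems by Shamir [12].

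**Contributions:** The table gives the leading terms for the smoothed-gradient criterion, with the Lipschitz constant, noise level and initial gap fixed.

| Result | Learner | Episodes |
|---|---|---|
| [1] | distributed | $O(d^3\epsilon_J^{-3}\epsilon^{-2})$ |
| [9, Appendix E], ball smoothing | centralized | $O(d^{2.5}\epsilon_J^{-3}\epsilon^{-2})$ |
| Theorem 3.2 | distributed | $O(d^2\epsilon_J^{-3}\epsilon^{-2})$ |
| Theorem 3.4 | distributed | $O(d^{2.5}\epsilon_J^{-3}\epsilon^{-1.5})$ |
| Theorem 3.7 | any | $\Omega(d^2\epsilon_J^{-3}\epsilon^{-1.5})$ |

To our knowledge, all three theorems are new even for a single agent. The upper bounds do not need bounded returns. The lower bound also shows that the Goldstein rate of [9] is optimal (Corollary 3.8). For the criterion of [1], a factor $\min\{\sqrt d,\epsilon^{-1/2}\}$ remains between our upper and lower bounds.

Section II states the problem, Section III presents the algorithms and results, and Section IV concludes. The proofs are in the Appendix.

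## II. Preliminaries and Problem Formulation

There are $N$ agents. Agent $i$ maps its local observations to actions by a policy with parameter $\theta_i$, and $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^d$. An episode played with $\theta$ gives agent $i$ a random return $J_i(\theta,\xi)$. Starting from a joint parameter $\theta_0$, the team seeks to maximize

$$J(\theta)=\frac1N\sum_{i=1}^NJ_i(\theta),\qquad J_i(\theta)=\mathbb E[J_i(\theta,\xi)].$$

The returns are the learners' only information about the objective.

**Assumption 2.1.** $J$ is $L_0$-Lipschitz and $\sup J-J(\theta_0)\le\Delta$.

**Assumption 2.2.** Given the past and the parameter $\theta$ being played, $J_i(\theta,\xi)$ has mean $J_i(\theta)$ and variance at most $\sigma^2$. The noise may be correlated across agents.

**Assumption 2.3.** A consensus step multiplies the vector of local values by a doubly stochastic matrix $W$ supported on the communication graph, and $\rho_W=\|W-\frac1N\mathbf 1\mathbf 1^T\|<1$.

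**Assumption 2.4.** $|J_i(\theta)-J_i(\theta')|\le\Gamma_0+\Gamma_1\|\theta-\theta'\|$ for all $i,\theta,\theta'$.

Assumption 2.4 holds if the returns are bounded, as in [1], and also if each $J_i$ is Lipschitz. Its constants affect only the number of consensus steps, through a logarithm.

Let $J_\delta(\theta)=\mathbb E[J(\theta+\delta u)]$ with $u\sim\mathcal N(0,I_d)$. We use the optimality criterion of [1]:

$$\|\nabla J_\delta(\theta)\|^2\le\epsilon\quad\text{and}\quad|J_\delta(\theta)-J(\theta)|\le\epsilon_J.\tag{1}$$

For the upper bounds we assume $\epsilon\le L_0^2$ and $\epsilon_J\le\Delta$, and we set

$$\delta=\frac{\epsilon_J}{\sqrt dL_0},\qquad s^2=1+\frac{d\sigma^2}{\epsilon_J^2},\qquad\Gamma=\max\Big\{1,\frac{\sqrt d\,\Gamma_0}{\epsilon_J},\frac{\Gamma_1}{L_0}\Big\}.\tag{2}$$

Since $|J_\delta-J|\le L_0\delta\,\mathbb E\|u\|\le\epsilon_J$, the second condition in (1) then holds everywhere. The number $N_c$ of consensus steps per iteration is chosen so that

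$$\rho_W^{N_c}\le\frac{\epsilon}{2^{10}(Nd)^{1.5}\,\Gamma sL_0^2}.\tag{3}$$

A point is *$(r,\eta)$-Goldstein stationary* if some convex combination of Clarke subgradients taken within distance $r$ has norm at most $\eta$. This does not imply (1). For example, let $J(\theta)=-L_0|\langle e,\theta\rangle|$ with $\|e\|=1$, and let $r=\epsilon_J/L_0$. A point with $\langle e,\theta\rangle=r/2$ is $(r,0)$-Goldstein stationary, but $\|\nabla J_\delta(\theta)\|\to L_0$ as $d\to\infty$.

## III. Algorithm Design and Theoretical Analysis

### A. Distributed Residual-Feedback Policy Optimization

The first method is that of [1] without value tracking. We change only the stepsize and the initialization, which uses one extra episode.

> **Algorithm 1.** Put $\theta_{-1}=\theta_0$, draw $u_{-1}\sim\mathcal N(0,I_d)$, and play $\theta_{-1}+\delta u_{-1}$. For $k=0,\dots,K-1$:
>
> 1. Each agent draws a standard Gaussian $u_{i,k}$, and the team plays $\theta_k+\delta u_k$.
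> 2. Agent $i$ forms $D_{i,k}=J_i(\theta_k+\delta u_k,\xi_k)-J_i(\theta_{k-1}+\delta u_{k-1},\xi_{k-1})$.
> 3. The agents run $N_c$ consensus steps to obtain $\hat D_k=W^{N_c}D_k$.
> 4. Agent $i$ sets $\theta_{i,k+1}=\theta_{i,k}+\alpha\hat D_{i,k}u_{i,k}/\delta$.
>
> Output a uniformly chosen iterate among $\theta_0,\dots,\theta_{K-1}$.

The gradient of $J_\delta$ is $(L_0/\delta)$-Lipschitz [14]. This bounds the second-order loss of a step $tu$ by about $t^2dL_0/\delta$. The next lemma replaces $d$ by $\sqrt d$ when the direction is Gaussian.

**Lemma 3.1.** *Let Assumption 2.1 hold. For any $\theta$, define*

$$Q_\theta(u)=\sup_{t\ne0}\frac{|J_\delta(\theta+tu)-J_\delta(\theta)-t\langle\nabla J_\delta(\theta),u\rangle|}{t^2}.$$

*Then $\mathbb E[Q_\theta(u)^2]\le12\,dL_0^2/\delta^2$ for $u\sim\mathcal N(0,I_d)$.*

For smooth objectives, it is known that the trace of the Hessian governs random search [15], [16]. Here the smoothing itself supplies a trace bound. The supremum over $t$ is needed because the step length depends on $u$ and on noise with only two moments. We combine the lemma with concentration of Lipschitz functions, which Shamir [13] used to control gradient estimators.

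**Theorem 3.2 (Learning Rate of Algorithm 1).** *Let Assumptions 2.1–2.4, (2) and (3) hold, and choose*

$$\alpha=\frac{\epsilon\,\epsilon_J}{200\,dL_0^4s^2},\qquad K\ge\frac{800\,dL_0^4\Delta}{\epsilon_J\,\epsilon^2}\Big(1+\frac{d\sigma^2}{\epsilon_J^2}\Big).$$

*Then Algorithm 1 uses $K+1$ episodes and satisfies $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J_\delta(\theta_k)\|^2\le\epsilon$.*

### B. Distributed Policy Optimization with Curvature Correction

To improve the dependence on $\epsilon$, each agent keeps a running estimate of its block of the gradient. When the policy moves, the estimate is corrected by a Hessian-vector product. This form of variance reduction comes from [17]–[19]. The product is estimated by the second-order Stein identity, as in [20], so no noise has to be replayed. The correction couples the agents through one additional scalar, which they obtain by consensus.

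> **Algorithm 2.** The agents share independent uniform numbers $\lambda_k\in[0,1]$, which may be drawn before training. Put $g_0=0$. For $k=1,\dots,K_0+K$:
>
> 1. Set $\theta_k=\theta_0$ if $k\le K_0$, and $\theta_k=\theta_{k-1}+\alpha g_{k-1}$ otherwise. Put
> $$v_k=\frac{\theta_k-\theta_{k-1}}\delta,\quad\tilde\theta_k=\theta_{k-1}+\lambda_k\delta v_k,\quad\beta_k=\frac1{\min\{k,K_0\}},\quad\chi_k=1-\beta_k+\beta_k\lambda_k.$$
> 2. Play $\tilde\theta_k+\delta u_k'$ and then $\tilde\theta_k+\delta u_k$, with fresh standard Gaussians drawn locally. Let $D_{i,k}$ be agent $i$'s second return minus its first.
> 3. Put $p_{i,k}=N\langle u_{i,k},v_{i,k}\rangle$. Compute $\hat D_k=W^{N_c}D_k$ and $\hat p_k=W^{N_c}p_k$ by consensus.
> 4. Agent $i$ sets $g_{i,k}=(1-\beta_k)g_{i,k-1}+\hat G_{i,k}$, where
> $$\hat G_{i,k}=\frac{\hat D_{i,k}}\delta\big[\beta_ku_{i,k}+\chi_k(\hat p_{i,k}u_{i,k}-v_{i,k})\big].$$
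>
> Output a uniformly chosen iterate among $\theta_{K_0},\dots,\theta_{K_0+K-1}$.

Write $\mathbb E_k$ for expectation given the history before iteration $k$. This history determines $\theta_k$ and $v_k$ and does not include $\lambda_k$.

**Lemma 3.3.** *Let Assumptions 2.1–2.4, (2) and (3) hold, and put $\tau_k=\beta_k+\|v_k\|$. Then*

$$\big\|\mathbb E_k\hat G_k-\nabla J_\delta(\theta_k)+(1-\beta_k)\nabla J_\delta(\theta_{k-1})\big\|\le\frac{\epsilon\,\tau_k}{16L_0},\qquad\mathbb E_k\|\hat G_k\|^2\le121\,dL_0^2s^2\tau_k^2.$$

**Theorem 3.4 (Learning Rate of Algorithm 2).** *Let Assumptions 2.1–2.4, (2) and (3) hold, and choose*

$$K_0=\Big\lceil\frac{2^{14}dL_0^2s^2}\epsilon\Big\rceil,\qquad\alpha=\frac\delta{K_0\sqrt\epsilon},\qquad K=\Big\lceil\frac{8K_0\sqrt dL_0\Delta}{\epsilon_J\sqrt\epsilon}\Big\rceil.$$

*Then $\frac1K\sum_{k=K_0}^{K_0+K-1}\mathbb E\|\nabla J_\delta(\theta_k)\|^2\le\epsilon$, and the number of episodes is*

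$$2(K_0+K)=O\Big(\frac{d^{1.5}L_0^3\Delta}{\epsilon_J\,\epsilon^{1.5}}\Big(1+\frac{d\sigma^2}{\epsilon_J^2}\Big)\Big).$$

### C. A Lower Bound on the Number of Episodes

The hard objective hides a sequence of random vectors, called keys, which must be found in order. Chains of hidden directions are standard [21]. Charging an estimation cost to each link, by comparison with a truncated oracle, is also the approach of Xia and Yuan [11].

A chain of length $T$ as in [21] has Lipschitz constant of order $\sqrt T$, which restricts the admissible gap $\Delta$. Xia and Yuan relax this restriction by recursive constructions. We arrange the keys as a binary counter, whose Lipschitz constant is $O(\log^{1.5}T)$.

Fix integers $M\ge1$ and $n_0\ge n\ge1$, and let $T=2^M$. The variable is $x=(y_0,\dots,y_M)$, with $y_0\in\mathbb R^{n_0}$ and $y_m\in\mathbb R^n$ for $m\ge1$.

Regard $1,\dots,2T-1$ as the nodes of a binary tree with root $T$. The *level* of $j$ is the exponent of $2$ in $j$, so the leaves are the odd numbers. A node $j$ of level $m\ge1$ has left and right children $j^\mp=j\mp2^{m-1}$, and its subtree is $\{k:|k-j|<2^m\}$.

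Draw independent keys $z_j$. For odd $j$, let $z_j\sim\mathcal N(0,\frac{256}{n_0}I_{n_0})$. For even $j$, let $z_j$ be uniform on the unit sphere of $\mathbb R^n$. Call the keys *regular* if $\|z_j\|\le32$ for all odd $j$.

Write $[t]_0^b=\min\{\max\{t,0\},b\}$. Let $\Pi$ be the projection onto the ball of radius $64$ about the origin of $\mathbb R^{n_0}$. Let $\psi\ge0$ be the function with $\psi(0)=0$ and $\nabla\psi=\Pi$. Put

$$R_m=2^m/M,\qquad V_0=4148,\qquad V_m=2V_{m-1}+2R_m+24.$$

For odd $j$, let $a_j=[4-\|y_0-z_j\|]_0^1$. For even $j$ of level $m$, let

$$c_j=2\langle z_j,y_m\rangle-\|y_m\|,\qquad\phi_j=\Big[\frac{c_j-6}{R_m}\Big]_0^1,$$

$$b_j=2[c_j]_0^{R_m+12},\qquad h_j=2[\langle z_j,y_m\rangle+13]_0^{26}.$$

With $h_{2T}=0$, define

$$f_j=\begin{cases}2048+\langle z_j,\Pi(y_0)\rangle+a_jh_{j+1},&j\text{ odd},\\(1-\phi_j)f_{j^-}+\phi_j(f_{j^+}+V_{m-1})+b_j,&j\text{ of level }m\ge1,\end{cases}\tag{4}$$

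$$f=f_T-\psi(y_0)-\sum_{m=1}^M\|y_m\|.$$

The switches $\phi_j$ select a leaf. Reaching the key of that leaf turns on a hint $h_{j+1}$, which points to the next switch. We say that $x$ *touches* an odd node $j$ if $a_j(x)>0$, and an even node $j$ if $c_j(x)>0$.

**Lemma 3.5.** *Let the keys be regular. Then $\sup f-f(0)\le4174\,T$, and $f$ is $\Lambda$-Lipschitz with $\Lambda=C_0M^{1.5}$ for a universal $C_0$. If $x$ does not touch $2T-1$, there is a unit vector $v$ such that $f$ increases at rate at least $1/4$ in direction $v$ throughout the open unit ball around $x$.*

**Lemma 3.6.** *Suppose that queries to $f$ are answered with independent $\mathcal N(0,\varsigma^2)$ noise, where $\varsigma>0$. Let $\ell=1+\lfloor2^{-20}n_0^2\varsigma^2\rfloor$ and assume $n\ge8\log(30T^2\ell)$. For every randomized algorithm making fewer than $T\ell$ queries, there are regular keys for which its output touches $2T-1$ with probability at most $1/10$.*

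Define

$$H=\frac{L_0\Delta}{\epsilon_J\sqrt\epsilon},\qquad K_*=\frac{d^2L_0^3\sigma^2\Delta}{\epsilon_J^3\,\epsilon^{1.5}}.$$

**Theorem 3.7 (Lower Bound).** *There are universal constants $c,C>0$ with the following property. Suppose $\sigma>0$ and*

$$H\ge C,\qquad L_0/\sqrt\epsilon\ge C\log^{1.5}H,\qquad d\ge C\log H\cdot\log(H+K_*).\tag{5}$$

*Consider any randomized algorithm, possibly centralized, that plays fewer than $cK_*$ episodes and outputs $\theta\in\mathbb R^d$ and $\delta>0$. There is a problem satisfying Assumptions 2.1, 2.2 and 2.4 on which, with probability at least $9/10$, the output violates (1) and $\theta$ is not $(\epsilon_J/L_0,\sqrt\epsilon)$-Goldstein stationary.*

When $\epsilon_J\le\min\{\Delta,\sigma\sqrt d\}$, the better of Theorems 3.2 and 3.4 uses

$$O\big(K_*\min\{L_0/\sqrt\epsilon,\ \sqrt d\}\big)$$

episodes. Condition (5) allows either entry of the minimum to be polylogarithmic. In particular, fix $L_0=\sigma=\Delta=1$. Any generally valid bound $O(d^{q_1}\epsilon_J^{-q_2}\epsilon^{-q_3})$ must have $q_1\ge2$, $q_2\ge3$ and $q_3\ge1.5$. To see this, send one of $d$, $1/\epsilon_J$, $1/\epsilon$ to infinity, and keep the other two at most polylogarithmic in it while satisfying (5).

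For Goldstein stationarity no gap remains. Under Assumptions 2.1 and 2.2, the centralized method of [9, Theorem 3.1(a)] finds an $(r,\eta)$-Goldstein stationary point, in expectation, with

$$O\big((\Delta+L_0r)(d^2\sigma^2r^{-2}+dL_0^2)\,r^{-1}\eta^{-3}\big)$$

evaluations. This bound, Markov's inequality and Theorem 3.7 give the following.

**Corollary 3.8.** *Let $r=\epsilon_J/L_0$ and $\eta=\sqrt\epsilon$. If (5) holds and $L_0r\le\min\{\Delta,\sigma\sqrt d\}$, the minimax number of noisy evaluations needed to find an $(r,\eta)$-Goldstein stationary point with probability $1/2$ is $\Theta(d^2\sigma^2\Delta\,r^{-3}\eta^{-3})$.*

## IV. Conclusion

We reduced the episode complexity of [1] by a factor of $d$ with one method, and by a factor of $\sqrt{d/\epsilon}$ with another. Both methods use only local perturbations and consensus on scalars. The lower bound determines the best possible exponent of each of $d$, $1/\epsilon_J$ and $1/\epsilon$, and it is tight for Goldstein stationarity. We do not know whether one algorithm attains all three exponents under criterion (1). Our hard instances have unbounded returns, so the lower bound does not address the subclass with a prescribed bound on the returns.

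## Appendix

### A. Normalization and Auxiliary Facts

In Appendices A–E we replace each $J_i$ by $J_i(\delta\,\cdot)/(\delta L_0)$. This turns $\theta,\sigma,\epsilon,\alpha,g_k$ into $\theta/\delta$, $\sigma/(\delta L_0)$, $\epsilon/L_0^2$, $\alpha L_0/\delta$, $g_k/L_0$, for which we keep the same letters. Then

$$\delta=L_0=1,\qquad\epsilon\le1,\qquad s^2=1+\sigma^2,\qquad|J_i(\theta)-J_i(\theta')|\le\Gamma(1+\|\theta-\theta'\|).$$

Write $F$ for the smoothed objective. Its gap $\sup F-F(\theta_0)$ is at most $\Delta'=2\sqrt d\,\Delta/\epsilon_J$, where $\Delta$ and $\epsilon_J$ have their original values.

For $w\sim\mathcal N(0,I_d)$, Gaussian integration by parts gives

$$\nabla F(\theta)=\mathbb E[J(\theta+w)w],\qquad\nabla^2F(\theta)=\mathbb E[J(\theta+w)(ww^T-I)]=\mathbb E[\nabla J(\theta+w)w^T],\tag{6}$$

and $\nabla^3F(\theta)[v,v]=\mathbb E[\nabla J(\theta+w)(\langle w,v\rangle^2-\|v\|^2)]$. We have $\|\nabla J\|\le1$ almost everywhere, $\mathbb E|w_1|\le1$, $\mathbb E\|w\|\le\sqrt d$, and $\mathbb E|w_1^2-1|=4/\sqrt{2\pi e}<1$. Hence

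$$\|\nabla F\|\le1,\quad\|\nabla^2F\|\le1,\quad|\operatorname{tr}\nabla^2F|\le\sqrt d,\quad\|\nabla^3F[v,v]\|\le\|v\|^2.\tag{7}$$

The Gaussian Poincaré inequality [22] states that $\operatorname{Var}\varphi(w)\le\mathbb E\|\nabla\varphi(w)\|^2$ for locally Lipschitz $\varphi$. Applying it to $Z=J(\theta+w)-F(\theta)$ and then to $Z^2$ gives

$$\mathbb EZ^2\le1,\qquad\mathbb EZ^4\le5.\tag{8}$$

Put $\omega=\rho_W^{N_c}$, and let a bar denote the average over agents. Since $W^{N_c}-\frac1N\mathbf 1\mathbf 1^T=(W-\frac1N\mathbf 1\mathbf 1^T)^{N_c}$, every $a\in\mathbb R^N$ satisfies

$$\|W^{N_c}a-\bar a\mathbf 1\|\le\omega\|a\|,\qquad\|W^{N_c}a\|\le\|a\|.\tag{9}$$

We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### B. Proof of Lemma 3.1

Define the smooth function

$$Y(t,u)=\int_0^1(1-\lambda)\,u^T\nabla^2F(\theta+\lambda tu)\,u\,d\lambda.$$

For $t\ne0$ it equals $t^{-2}\big(F(\theta+tu)-F(\theta)-t\langle\nabla F(\theta),u\rangle\big)$. Thus $Q_\theta(u)=\sup_t|Y(t,u)|$.

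Integration by parts gives $\frac d{dt}\mathbb EF(\theta+tu)=t\,\mathbb E\operatorname{tr}\nabla^2F(\theta+tu)$. By (7), it follows that $|\mathbb EY(t,u)|\le\sqrt d/2$ for all $t$.

Let $X(t,u)=Y(t,u)-\mathbb EY(t,u)$. We have

$$\nabla_uY=\frac{\nabla F(\theta+tu)-\nabla F(\theta)}t=\int_0^1\nabla^2F(\theta+\lambda tu)u\,d\lambda,$$

$$\nabla_u\partial_tY=\frac{\nabla^2F(\theta+tu)u-\nabla_uY}t=\int_0^1\lambda\,\nabla^3F(\theta+\lambda tu)[u,u]\,d\lambda.$$

By (7),

$$\|\nabla_uY\|\le\min\{\|u\|,2/|t|\},\qquad\|\nabla_u\partial_tY\|\le\min\{\|u\|^2/2,\ 2\|u\|/|t|\}.$$

Put $q(t)=\min\{\sqrt d,2/|t|\}$. Since $\mathbb E\|u\|^4\le3d^2$, the Poincaré inequality gives $\mathbb EX^2\le q(t)^2$ and $\mathbb E(\partial_tX)^2\le d\,q(t)^2$.

Since $|Y|\le2\|u\|/|t|$, we have $X\to0$ as $t\to\pm\infty$. Integrating $\partial_t(X^2)$ from both ends shows that $\sup_tX^2\le\int_{\mathbb R}|X||\partial_tX|\,dt$. By Cauchy–Schwarz,

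$$\mathbb E\sup_tX^2\le\sqrt d\int_{\mathbb R}q(t)^2dt=8d.$$

Hence $\|Q_\theta\|_{L^2}\le(\sqrt8+\frac12)\sqrt d\le\sqrt{12d}$. ∎

### C. Proof of Theorem 3.2

In normalized units, $\alpha=\epsilon/(200s^2\sqrt d)$ and $K\ge2\Delta'/(\alpha\epsilon)$. Let $\mathbb E_k$ condition on the history before $u_k$ is drawn. By (9),

$$\theta_{k+1}=\theta_k+\alpha(\bar D_ku_k+e_k),\qquad\|e_k\|\le\omega\|D_k\|\|u_k\|.$$

*Step 1: moments.* We show by induction that $\|\theta_k-\theta_{k-1}\|_{L^2}\le1$. This holds for $k=0$. Assume it holds for $k$.

Let $\zeta_{i,k}$ be the evaluation noise and $Z_k=J(\theta_k+u_k)-F(\theta_k)$. Then

$$\bar D_k=Z_k+\bar\zeta_k+B_k,\qquad B_k=F(\theta_k)-F(\theta_{k-1})-Z_{k-1}-\bar\zeta_{k-1}.$$

The history determines $B_k$, and $\|B_k\|_{L^2}\le1+s\le2s$. By (6), $\mathbb E_k[\bar D_ku_k]=\nabla F(\theta_k)$.

Let $P\ge0$ be a function of the history and $u_k$, with $\mathbb E_kP^2\le p^2$ for a constant $p$. Averaging first over $\bar\zeta_k$, and then using Cauchy–Schwarz and (8), gives

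$$\mathbb E[\bar D_k^2P]\le\mathbb E[(\sigma^2+2Z_k^2+2B_k^2)P]\le(\sigma^2+2\sqrt5+8s^2)p\le13s^2p.\tag{10}$$

Taking $P=\|u_k\|^2$ and $p=\sqrt3d$ yields $\|\bar D_ku_k\|_{L^2}\le5s\sqrt d$.

The local residuals satisfy

$$|D_{i,k}|\le\Gamma\big(1+\|\theta_k-\theta_{k-1}\|+\|u_k\|+\|u_{k-1}\|\big)+|\zeta_{i,k}|+|\zeta_{i,k-1}|.$$

Therefore $\|D_{i,k}u_k\|_{L^2}\le\Gamma(2\sqrt d+\sqrt3d+d)+2\sigma\sqrt d\le7\Gamma sd$. By (3),

$$\|e_k\|_{L^2}\le7\omega\sqrt N\,\Gamma sd\le\epsilon/4.\tag{11}$$

Thus $\|\theta_{k+1}-\theta_k\|_{L^2}\le\alpha(5s\sqrt d+\frac14)\le1$. This closes the induction, so (10) and (11) hold for all $k$.

*Step 2: ascent.* Since $F$ is 1-Lipschitz, the definition of $Q$ with $t=\alpha\bar D_k$ gives

$$F(\theta_{k+1})\ge F(\theta_k)+\alpha\bar D_k\langle\nabla F(\theta_k),u_k\rangle-\alpha^2\bar D_k^2Q_{\theta_k}(u_k)-\alpha\|e_k\|.$$

By Lemma 3.1 and (10), $\mathbb E[\bar D_k^2Q_{\theta_k}(u_k)]\le13\sqrt{12d}\,s^2\le50s^2\sqrt d$. Taking expectations and using (11),

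$$\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{\mathbb E[F(\theta_{k+1})-F(\theta_k)]}\alpha+\frac\epsilon4+\frac\epsilon4.$$

The average over $k<K$ is at most $\Delta'/(\alpha K)+\epsilon/2\le\epsilon$. ∎

### D. Proof of Lemma 3.3

All expectations and $L^p$ norms here are conditional on the history before iteration $k$, and we drop the index $k$ where possible. With exact consensus the increment would be

$$G=\bar DS,\qquad S=\beta u+\chi(uu^T-I)v.$$

*Mean.* Given $\lambda$, the vector $S$ has mean zero and is independent of the first episode. By (6),

$$\mathbb E[G\mid\lambda]=\beta\nabla F(\tilde\theta)+\chi\nabla^2F(\tilde\theta)v=\frac d{d\lambda}\Big[(1-\beta+\beta\lambda)\nabla F(\theta_{k-1}+\lambda v)\Big].$$

Integrating over $\lambda$ gives $\mathbb EG=\nabla F(\theta_k)-(1-\beta)\nabla F(\theta_{k-1})$.

*Second moment.* Gaussian moments give $\|u\|_{L^8}\le2\sqrt d$ and $\|\langle u,v\rangle\|_{L^8}\le2\|v\|$. Since $0\le\chi\le1$,

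$$\|S\|_{L^4}\le2\beta\sqrt d+(4\sqrt d+1)\|v\|\le5\sqrt d\,\tau.$$

Given $\lambda$, the average return of the first episode has mean $F(\tilde\theta)$ and variance at most $1+\sigma^2$. With $Z=J(\tilde\theta+u)-F(\tilde\theta)$, it follows that $\mathbb E[\bar D^2\mid\lambda,u]\le Z^2+1+2\sigma^2$. By (8),

$$\mathbb E\|G\|^2\le(\sqrt5+1+2\sigma^2)\|S\|_{L^4}^2\le100\,ds^2\tau^2.$$

*Consensus error.* We have $\bar p=\langle u,v\rangle$, $\|p\|\le N\|u\|\|v\|$, and

$$\hat G_i-G_i=(\hat D_i-\bar D)S_i+\chi\hat D_i(\hat p_i-\bar p)u_i.$$

By (9),

$$\|\hat G-G\|\le\omega\|D\|\big(\|S\|+N\|u\|^2\|v\|\big).$$

The last factor has $L^4$ norm at most $9Nd\,\tau$. Also,

$$\mathbb E[\|D\|^2\mid\lambda,u,u']^{1/2}\le\sqrt N\big(\Gamma(1+\|u\|+\|u'\|)+2\sigma\big),$$

and the right side has $L^4$ norm at most $7\sqrt{Nd}\,\Gamma s$. Hölder's inequality and (3) give

$$\|\hat G-G\|_{L^2}\le63\,\omega(Nd)^{1.5}\Gamma s\,\tau\le\epsilon\tau/16.$$

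Both claims follow by the triangle inequality. ∎

### E. Proof of Theorem 3.4

Put $\beta=1/K_0$. In normalized units,

$$121ds^2\beta\le\frac\epsilon{128},\qquad\alpha=\frac\beta{\sqrt\epsilon}\le\frac12,\qquad K\ge\frac{4\Delta'}{\alpha\epsilon}.$$

Let $E_k=g_k-\nabla F(\theta_k)$.

For $k\le K_0$ we have $v_k=0$ and $\tau_k=1/k$, and $g_{K_0}$ is the average of the vectors $k\hat G_k$. By Lemma 3.3, each has conditional mean within $\epsilon/16$ of $\nabla F(\theta_0)$ and conditional variance at most $121ds^2$. Orthogonality of martingale differences gives

$$\mathbb E\|E_{K_0}\|^2\le2(\epsilon/16)^2+2\cdot121ds^2\beta\le\epsilon/32.$$

For $k>K_0$, Lemma 3.3 gives $\mathbb E_kE_k=(1-\beta)E_{k-1}+A_k$ with $\|A_k\|\le\epsilon\tau_k/16$. It also bounds the conditional variance of $E_k$ by $121ds^2\tau_k^2$. By convexity of the squared norm,

$$\mathbb E_k\|E_k\|^2\le(1-\beta)\|E_{k-1}\|^2+\Big(\frac{\epsilon^2}{256\beta}+121ds^2\Big)\tau_k^2.$$

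The coefficient of $\tau_k^2$ is at most $\epsilon/(64\beta)$, and $\tau_k^2\le2\beta^2(1+\|g_{k-1}\|^2/\epsilon)$. Hence

$$\mathbb E\|E_k\|^2-\frac\epsilon{32}\le(1-\beta)\Big(\mathbb E\|E_{k-1}\|^2-\frac\epsilon{32}\Big)+\frac\beta{32}\mathbb E\|g_{k-1}\|^2.$$

Unroll this recursion and sum over $k=K_0,\dots,K_0+K-1$ to obtain

$$\sum_k\mathbb E\|E_k\|^2\le\frac{K\epsilon}{32}+\frac1{32}\sum_k\mathbb E\|g_k\|^2.\tag{12}$$

For $k\ge K_0$, the bound $\|\nabla^2F\|\le1$ gives

$$F(\theta_{k+1})-F(\theta_k)\ge\alpha\langle\nabla F(\theta_k),g_k\rangle-\frac{\alpha^2}2\|g_k\|^2=\frac\alpha2\Big(\|\nabla F(\theta_k)\|^2+(1-\alpha)\|g_k\|^2-\|E_k\|^2\Big).$$

Sum over the same range, and use (12) and $1-\alpha\ge1/32$. This yields

$$\frac1K\sum_k\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{2\Delta'}{\alpha K}+\frac\epsilon{32}\le\epsilon.$$

The episode count follows because $K_0\le K$. ∎

### F. Proof of Lemma 3.5

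*Range.* For regular keys, each leaf function takes values in $[0,V_0]$. By induction in (4), $0\le f_j\le V_m$ at level $m$. Moreover,

$$2^{-m}V_m=V_0+\sum_{l=1}^m\Big(\frac2M+\frac{24}{2^l}\Big)\le4174.$$

Since $f\le V_M$ and $f(0)\ge0$, the gap bound follows.

*Lipschitz constant.* Each leaf function is $84$-Lipschitz in $y_0$ and $2$-Lipschitz in every other block. The step (4) at level $m$ does not increase the Lipschitz constant in a block other than $y_m$, because $\phi_j$ and $b_j$ depend only on $y_m$. Since $c_j$ is $3$-Lipschitz, the step increases the constant in $y_m$ by at most $6V_{m-1}/R_m+6=O(M)$. Thus $f$ is $O(M)$-Lipschitz in each of $M+1$ blocks, and $O(M^{1.5})$-Lipschitz overall.

*Ascent direction.* Let $\mathcal B$ be the open unit ball around $x$. Walk down from the root, using the following rule at a node $j$ of level $m\ge1$.

- If $c_j(x)\le3$, go left. In this case $\phi_j=0$ on $\mathcal B$.
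- If $c_j(x)\ge R_m+9$, go right. In this case $\phi_j=1$ on $\mathcal B$.
- Otherwise, stop.

Let $j$ be the node where the walk ends. On $\mathcal B$,

$$f=f_j+\sum_kb_k-\psi(y_0)-\sum_{m\ge1}\|y_m\|+\text{constant},\tag{13}$$

where $k$ runs over the proper ancestors of $j$, one at each higher level. Note that each $c_k$ increases at rate at least $1$ in the direction $z_k$.

*Case 1: $j$ has level $m\ge1$.* Move $y_m$ in the direction $z_j$. In (13), only $f_j-\|y_m\|$ changes. On $\mathcal B$ we have $0<c_j<R_m+12$, so $b_j$ increases at rate at least $2$.

The function $f_{j^+}$ does not depend on $y_m$. The function $f_{j^-}$ depends on $y_m$ only through $h_j$, which is nondecreasing and has a nonnegative coefficient. The switch $\phi_j$ is nondecreasing, and its coefficient $f_{j^+}+V_{m-1}-f_{j^-}$ is nonnegative. So the total rate is at least $2-1=1$.

*Case 2: $j$ is a leaf and $\|y_0-z_j\|\ge2$.* Move $y_0$ in the direction $v=(z_j-y_0)/\|z_j-y_0\|$. For $\|y-y_0\|<1$ we have $\langle z_j-y,v\rangle\ge1$, so $a_jh_{j+1}$ is nondecreasing. It remains to consider $\langle z_j,\Pi(y)\rangle-\psi(y)$.

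If $\|y\|<64$, its gradient is $z_j-y$, and the rate is at least $1$.

If $\|y\|>64$, its gradient is $64(z_\perp-y)/\|y\|$, where $z_\perp$ is the component of $z_j$ orthogonal to $y$. Since $\|z_j\|\le\|y\|/2$,

$$\langle z_\perp-y,z_j-y_0\rangle\ge\langle z_\perp-y,z_j-y\rangle-\|z_\perp-y\|\ge\tfrac12\|y\|^2-\tfrac32\|y\|\ge\tfrac14\|y\|^2.$$

Also $\|z_j-y_0\|\le2\|y\|$, so the rate is at least $8$.

*Case 3: $j$ is a leaf and $\|y_0-z_j\|<2$.* Then $a_j=1$ on $\mathcal B$, and $j\ne2T-1$ by hypothesis. The node $k=j+1$ is an ancestor at which the walk went left, so $c_k(x)\le3$. Let $m$ be its level. The part of (13) that depends on $y_m$ is $h_k+b_k-\|y_m\|$.

If $\|y_m\|\le12$, move in the direction $z_k$. Then $h_k$ increases at rate $2$ and $b_k$ is nondecreasing, so the total rate is at least $1$.

If $\|y_m\|>12$, put $\hat y=y_m/\|y_m\|$. From $c_k(x)\le3$ we get $\langle z_k,\hat y\rangle\le5/8$. The unit vector $v=(z_k-\hat y)/\|z_k-\hat y\|$ satisfies

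$$\langle z_k,v\rangle=-\langle\hat y,v\rangle=\sqrt{(1-\langle z_k,\hat y\rangle)/2}\ge\sqrt3/4.$$

For $\|y-y_m\|<1$ we have $\big\|y/\|y\|-\hat y\big\|\le2/\|y_m\|\le1/6$. So $-\|y_m\|$ increases in direction $v$ at rate at least $\sqrt3/4-1/6>1/4$. The functions $h_k$, $c_k$ and $b_k$ are nondecreasing in this direction. ∎

### G. Proof of Lemma 3.6

For odd $j$, define $f^{[j]}$ from $f$ by setting $a_k=0$ for odd $k\ge j$, and $\phi_k=b_k=0$ for even $k>j$. If $x$ touches no node $k\ge j$, then $f^{[j]}(x)=f(x)$.

Every leaf $k>j$ lies in the right subtree of $k-1>j$, so it has weight zero in $f^{[j]}$. The only hints that remain are the $h_k$ with $k<j$. Leaf $j$ has a weight in $[0,1]$ that involves only earlier keys. Therefore

$$f^{[j]}(x)=A_j(x)+\langle z_j,q_j(x)\rangle,\qquad\|q_j(x)\|\le64,\tag{14}$$

where the functions $A_j$ and $q_j$ depend only on $z_1,\dots,z_{j-1}$.

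Pad the algorithm to exactly $T\ell-1$ queries, and count its output as one more point. Divide these $T\ell$ points into $T$ consecutive stages of length $\ell$. Consider a modified experiment in which queries in stage $t$ are answered using $f^{[2t-1]}$, with the same noise. Call a point of stage $t$ *premature* if it touches a node $k\ge2t-1$.

Fix a point of stage $t$ in the modified experiment, and let $j=2t-1$. Condition on the algorithm's randomness, on $z_1,\dots,z_{j-1}$, and on all earlier answers. The point is then determined, and the keys after $z_j$ retain their prior law. By (14), the key $z_j$ is Gaussian with precision matrix

$$P=\frac{n_0}{256}I+\varsigma^{-2}\sum_xq_j(x)q_j(x)^T,$$

where the sum is over the at most $\ell-1$ earlier queries of this stage.

The choice of $\ell$ gives $\operatorname{tr}P\le n_0^2/128$. By the arithmetic–geometric mean inequality, $\det P\le(n_0/128)^{n_0}$. The conditional density of $z_j$ is thus at most $(n_0/(256\pi))^{n_0/2}$. A ball of radius $4$ has volume at most $(32\pi e/n_0)^{n_0/2}$. So the point touches $j$ with probability at most

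$$(e/8)^{n_0/2}\le e^{-n_0/2}.$$

The same bound holds for each later odd node. Touching a later even node requires its key to have inner product greater than $1/2$ with a fixed unit vector. This has probability at most $e^{-n/8}$, since the spherical cap $\{z:\langle z,v\rangle\ge a\}$ has measure at most $e^{-na^2/2}$ [23, Lemma 2.2].

By a union bound, the modified experiment contains a premature point with probability at most $2T^2\ell e^{-n/8}$. For a standard Gaussian $w\in\mathbb R^l$, the Chernoff bound gives

$$\mathbb P(\|w\|^2\ge4l)\le(4e^{-3})^{l/2}\le e^{-l/2}.\tag{15}$$

So the keys are irregular with probability at most $Te^{-n_0/2}$. The two probabilities sum to at most $3T^2\ell e^{-n/8}\le1/10$.

If no point is premature, induction over the queries shows that the true and modified experiments coincide. In that case the output does not touch $2T-1$. Hence, with probability at least $9/10$, the keys are regular and the true output does not touch $2T-1$. Averaging over the keys gives the claim. ∎

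### H. Proof of Theorem 3.7

*The instance.* Take $\theta_0=0$, $r=60\epsilon_J/L_0$ and $\kappa=10\sqrt\epsilon$. Let $M$ be the largest integer with $4174\cdot2^M\kappa r\le\Delta$. For large $C$, we have $M\ge1$, and $T=2^M$ lies between a universal positive multiple of $H$ and $H$. Put

$$n'=\lceil d/2\rceil,\qquad n=\lfloor d/(5M)\rfloor,\qquad n_0=d-n'-Mn\ge d/5.$$

Write $\theta=(x,w)$ with $w\in\mathbb R^{n'}$, and define

$$J(\theta)=\kappa r\,f(x/r)-\frac{L_0}2\|w\|.$$

In each episode, all agents receive $J(\theta)$ plus a common, fresh $\mathcal N(0,\sigma^2)$ variable. This is a one-step MARL problem in which each agent's action is its parameter. An episode is equivalent to one query of $f$ with noise level $\varsigma=\sigma/(\kappa r)$.

With $\ell$ as in Lemma 3.6, we have $cK_*\le T\ell\le H+K_*$ for a universal $c>0$. Since $M\le\log_2H$, condition (5) with large $C$ implies

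$$n\ge8\log(30T^2\ell),\qquad\kappa\Lambda\le\frac{L_0}{30},\qquad\Big(\Lambda+\frac14\Big)e^{-d/2}\le\frac18,\qquad\sqrt\epsilon\le\frac{L_0}4,\qquad n'\ge5.$$

By Lemma 3.6, we can fix regular keys such that, with probability at least $9/10$, the output $(x,w)$ has $x/r$ not touching $2T-1$. By Lemma 3.5, this instance satisfies Assumptions 2.1, 2.2 and 2.4, with $\Gamma_0=0$ and $\Gamma_1=L_0$.

Fix such an output. Lemma 3.5 gives a unit vector $v$ such that

$$\langle\nabla J(\theta'),v\rangle\ge\kappa/4\quad\text{whenever }\|\theta'-\theta\|<r\text{ and }\nabla J(\theta')\text{ exists}.\tag{16}$$

*Goldstein stationarity fails.* Inequality (16) passes to limits and convex combinations of gradients. Since $\epsilon_J/L_0<r$ and $\kappa/4>\sqrt\epsilon$, the output is not $(\epsilon_J/L_0,\sqrt\epsilon)$-Goldstein stationary.

*Criterion (1) fails.* Suppose (1) holds for some $\delta>0$. We first show that $\delta$ must be small.

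Let $\varphi(w)=\mathbb E\|w+\delta u'\|$ with $u'\sim\mathcal N(0,I_{n'})$. The first condition in (1) gives $\|\nabla\varphi(w)\|\le2\sqrt\epsilon/L_0\le1/2$. By convexity,

$$\|w\|\le\varphi(w)\le\varphi(0)+\|w\|/2.$$

Hence $\|w\|\le\varphi(w)\le2\varphi(0)\le2\delta\sqrt{n'}$. The Poincaré inequality gives $\varphi(w)^2\ge\|w\|^2+(n'-1)\delta^2$. Therefore

$$\varphi(w)-\|w\|\ge\frac{(n'-1)\delta}{4\sqrt{n'}}\ge\frac{\delta\sqrt{n'}}5\ge\frac{2\delta\sqrt d}{15}.$$

The first summand of $J$ is $(L_0/30)$-Lipschitz, so smoothing changes it by at most $L_0\delta\sqrt d/30$. The second condition in (1) now yields

$$\epsilon_J\ge J(\theta)-J_\delta(\theta)\ge\Big(\frac1{15}-\frac1{30}\Big)L_0\delta\sqrt d.$$

Thus $\delta\sqrt d\le r/2$, and (15) gives $\mathbb P(\|\delta u\|\ge r)\le e^{-d/2}$. The vector $v$ lies in the $x$-coordinates, so $|\langle\nabla J,v\rangle|\le\kappa\Lambda$ almost everywhere. Combining this with (16),

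$$\langle\nabla J_\delta(\theta),v\rangle\ge\kappa\Big(\frac14-\Big(\Lambda+\frac14\Big)e^{-d/2}\Big)\ge\frac\kappa8>\sqrt\epsilon.$$

This contradicts (1). ∎
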